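# The cost of alternation in distributed dual decomposition: a bound uniform in time and over networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Falsone, Margellos, Garatti and Prandini obtain their distributed dual decomposition algorithm by replacing a max–min proximal update with one primal and one dual step. We ask how far this replacement can move the agents' multipliers. Suppose that the distributional Hessians of the local dual functions lie, up to sign, in a cone generated by finitely many rank-one positive semidefinite matrices. This covers linear and convex quadratic programs over polytopes. We show that the two iterations, started together, then stay forever within a constant times the largest step-size. The constant does not depend on the network or on the number of agents, and no connectivity or step-size decay is needed. For families of full-dimensional agents in which prices and resource endowments may be shifted, the Hessian condition is also necessary, already on complete graphs. For each fixed number of coupling constraints, we determine the worst-case order of the constant in terms of an angle between the generators of the cone.

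## I. INTRODUCTION

In energy and communication networks, agents with private costs and constraints often compete for shared resources. Dual decomposition coordinates them through prices. In its distributed form, each agent keeps a price estimate and averages it with those of its neighbors.

Falsone et al. [1], [2] derive such a method in two stages. Applying the proximal consensus scheme of [3] to the dual problem gives an update that requires solving a max–min program. Since this is expensive, they replace it by a minimization at the current price followed by an explicit price correction, and prove convergence. We study what the replacement costs: on the same network, how far apart can the two trajectories be?

Convergence results do not answer this question. Bounds such as those of [2], [4] measure optimality and have constants that deteriorate with connectivity. The network independence in [5] holds after a network-dependent transient. A direct comparison, by the argument used in nonsmooth stability analysis [6], gives a distance of order $(\sum_{r<k}c(r)^2)^{1/2}$ for step-sizes $c(r)$. For a constant step-size $c$, this grows like $c\sqrt k$.

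The closest horizon-free results we know are those of Sharifnassab, Tsitsiklis and Golestani [7] and of Sharifnassab and Golestani [8]. They imply that the subgradient method for one convex function with finitely many linear pieces stays within $O(c)$ of the subgradient flow. Paper [8] also treats linear systems, and constructs convex functions for which the underlying sensitivity bound fails. These results concern one autonomous system, with a constant depending on that system. They do not cover nonsmooth updates combined with time-varying averaging.

Our contributions are the following. 1) Under a finiteness condition on the dual Hessians, we bound the distance by a constant times the largest step-size, uniformly in time, in the network and in the number of agents. 2) For families of full-dimensional agents whose prices and endowments may be shifted, we show that this condition is necessary. A bound on complete graphs therefore implies a bound on all networks. 3) We show that our constant has the optimal order for every fixed number of coupling constraints.

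The Lyapunov function behind 1) adapts constructions for polyhedral Skorokhod problems and hysteresis operators [9], [10]. A related induction on subspaces appears in [11]. Here it is used to compare an explicit step with an implicit one, and its convexity carries the comparison through any averaging step.

Section II states and proves the results, Section III gives two examples, and Section IV concludes.

## II. ALTERNATING AND MAX–MIN UPDATES

### A. Problem statement and the two algorithms

Consider $m$ agents and the program

$$\mathcal P:\quad \min_{\{x_i\in X_i\}}\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^m g_i(x_i)\le 0,$$

where $g_i$ takes values in $\mathbb R^p$. We identify agent $i$ with the triple $(f_i,g_i,X_i)$. Its dual function is

$$\varphi_i(\lambda)=\min_{x\in X_i}\{f_i(x)+\lambda^\top g_i(x)\},\qquad \lambda\in\mathbb R^p .$$

The two algorithms use the same weights $a^i_j(k)$ and step-sizes $c(k)$, and start from $\lambda_i(0),\mu_i(0)\in\mathbb R^p_+$.

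**Algorithm 1** (alternating update of [1])

1. $\ell_i(k)=\sum_j a^i_j(k)\lambda_j(k)$.
2. $x_i(k+1)\in\arg\min_{x\in X_i}\{f_i(x)+\ell_i(k)^\top g_i(x)\}$.
3. $\lambda_i(k+1)=[\ell_i(k)+c(k)g_i(x_i(k+1))]_+$.

**Algorithm 2** (max–min update)

1. $y_i(k)=\sum_j a^i_j(k)\mu_j(k)$.
2. $\mu_i(k+1)=\arg\max_{\mu\ge0}\{\varphi_i(\mu)-\frac1{2c(k)}\|\mu-y_i(k)\|^2\}$.

The quantity of interest is the gap

$$\Delta(k)=\max_i\|\lambda_i(k)-\mu_i(k)\|.$$

Norms are Euclidean unless indicated. All upper bounds are meant for every choice of minimizers in Algorithm 1.

### B. Structural and communication assumptions

**Assumption 1.** [Convexity and compactness] Each $X_i$ is nonempty, convex and compact. The function $f_i$ and the components of $g_i$ are finite and convex on the whole space, and $\|g_i\|\le G$ on $X_i$, where $G>0$.

Then $\varphi_i$ is concave and $G$-Lipschitz, and $g_i(x_i(k+1))$ belongs to the superdifferential $\partial\varphi_i(\ell_i(k))$.

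**Assumption 2.** [Weights and step-sizes] We have $a^i_j(k)\ge0$, $\sum_j a^i_j(k)=1$, $c(k)>0$ and $\bar c=\sup_kc(k)<\infty$.

Our negative results hold even under the stronger hypotheses of [1], which we call the *standard conditions*:

- Some $\tilde x_i\in\operatorname{int}X_i$ satisfy $\sum_ig_i(\tilde x_i)<0$ (Slater's condition).
- The step-sizes are non-increasing, with $\sum c(k)=\infty$ and $\sum c(k)^2<\infty$.
- The weights are doubly stochastic and less than one. The diagonal and the nonzero weights are bounded away from zero.
- The links used infinitely often form a strongly connected graph, and each of them recurs within a bounded time.

Fix $i,k$, drop these indices, and mark the new iterates by $+$. The optimality conditions of the two updates are

$$\lambda^+=\ell+c\gamma+\nu,\qquad \mu^+=y+c\gamma'+\nu', \tag{1}$$

where $\gamma\in\partial\varphi(\ell)$, $\gamma'\in\partial\varphi(\mu^+)$, $\nu,\nu'\ge0$ and $\nu^\top\lambda^+=\nu'^\top\mu^+=0$. Moreover, $\|\lambda^+-\ell\|\le cG$.

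For $q=\lambda^+-\mu^+$ we have $q^\top(\nu-\nu')\le0$, and concavity gives $(\ell-\mu^+)^\top(\gamma-\gamma')\le0$. Hence $\|q\|^2\le q^\top(\ell-y)+2c^2G^2$. This yields the generic estimate

$$\Delta(k)^2\le\Delta(0)^2+4G^2\sum_{r<k}c(r)^2. \tag{2}$$

We will determine when the sum in (2) can be replaced by a multiple of its largest term.

Let $\Omega$ be the open positive orthant. The *response matrices* of an agent with dual function $\varphi$ are

$$H(\varphi,\rho)=-\int\varphi(\lambda)\nabla^2\rho(\lambda)\,d\lambda,\qquad 0\le\rho\in C_c^\infty(\Omega).$$

They are weighted integrals of the distribution $-\nabla^2\varphi$, so they are positive semidefinite. They describe how the agent's demand reacts to prices.

A *direction set* is a finite set $\mathcal T=-\mathcal T$ of unit vectors that contains the coordinate vectors $e_1,\dots,e_p$. An agent is *$\mathcal T$-directed* if all its response matrices lie in

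$$\mathcal C(\mathcal T)=\Big\{\sum_{t\in\mathcal T}h_t\,tt^\top:\ h_t\ge0\Big\}.$$

**Assumption 3.** [Finitely many directions] All agents are $\mathcal T$-directed for one direction set $\mathcal T$.

Let $\mathcal W$ be the family of subspaces spanned by subsets of $\mathcal T$, including $\{0\}$. Set

$$\theta=\min\{\operatorname{dist}(t,W):\ W\in\mathcal W,\ t\in\mathcal T\setminus W\}\in(0,1].$$

A useful special case is $\mathcal T_0=\{\pm e_h\}\cup\{(\pm e_h\pm e_l)/\sqrt2:\ h\ne l\}$. Its cone consists of the symmetric diagonally dominant matrices with nonnegative diagonal.

**Proposition 1.** [Sufficient conditions] Consider an agent $(f,g,X)$ satisfying Assumption 1.

1. If $p=1$, the agent is $\{\pm1\}$-directed.
2. If $X$ is a polytope, $g$ is affine and $f$ is quadratic, the agent is $\mathcal T$-directed for some $\mathcal T$.
3. If in addition $f$ is linear, it suffices that $\mathcal T$ contain the directions of the nonzero vectors $g(x)-g(x')$, where $x,x'$ are adjacent vertices of $X$.

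*Proof.* The first claim is immediate.

In the second case, $\varphi$ is continuous and piecewise linear-quadratic, since conjugation preserves this class of convex functions [12, Theorem 11.14]. Take its pieces to be the cells of a hyperplane arrangement, and integrate by parts. Each cell contributes to $H(\varphi,\rho)$ a nonnegative multiple of its constant matrix $-\nabla^2\varphi$. Across a facet with unit normal $u$, only the normal derivative can jump, and it can only drop. The facet therefore contributes a nonnegative multiple of $uu^\top$. It suffices to put into $\mathcal T$ the facet normals and an orthonormal eigenbasis of each cell matrix.

If $f$ is linear, only facets with a nonzero jump contribute. At a relative interior point of such a facet, $\partial\varphi$ is a nondegenerate segment parallel to $u$. It equals $g(Y)$, where $Y$ is the optimal face of $X$. Some edge of $Y$ has a nondegenerate image, and this image is parallel to $u$. ∎

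### C. Statement of the main results

**Theorem 1.** [Uniform bound] Under Assumptions 1–3, for all $k\ge0$,

$$\Delta(k)^2\le\Delta(0)^2+(KG\bar c)^2,\qquad K=(3/\theta)^{p-1}. \tag{3}$$

If $\mathcal T=\mathcal T_0$ and $\Delta(0)=0$, then also $\|\lambda_i(k)-\mu_i(k)\|_\infty\le\sqrt2\,p\,G\bar c$ for all $i,k$.

The time origin is arbitrary. For instance, let $c(k)=\beta/(k+1)$ as in [1], and switch from one algorithm to the other at iteration $k_0$. By (3), the entire future trajectory changes by $O(1/k_0)$, whereas (2) gives $O(1/\sqrt{k_0})$.

**Corollary 1.** [Constant step-size] Consider Assumptions 1–3 and Slater's condition. Let $c(k)=c$, and let the weights be constant and symmetric, with positive diagonal and a connected graph. Then some maximizer $\mu^c$ of

$$\sum_i\varphi_i(\mu_i)-\frac1{4c}\sum_{i,j}a^i_j\|\mu_i-\mu_j\|^2,\qquad \mu_1,\dots,\mu_m\ge0, \tag{4}$$

satisfies $\limsup_k\|\lambda_i(k)-\mu^c_i\|\le KGc$ for all $i$.

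The network thus affects the point around which Algorithm 1 oscillates, but not this bound on the oscillation.

For the converse, define a *translate* of $(f,g,X)$ to be an agent

$$(f+\zeta^\top g,\ g+b,\ X),\qquad \zeta\in\mathbb R^p_+,\quad\|b\|\le3G.$$

It pays an extra price $\zeta$ and has a different endowment. Its dual function is $\varphi(\lambda+\zeta)+b^\top\lambda$.

**Theorem 2.** [Characterization] Let $\mathcal A$ be a finite or infinite family of agents satisfying Assumption 1 with common $p$ and $G$, whose constraint sets have nonempty interior. Consider all programs $\mathcal P$, of any size, made of translates of members of $\mathcal A$, and all initializations with $\Delta(0)=0$. The following are equivalent.

1. All members of $\mathcal A$ are $\mathcal T$-directed for one direction set $\mathcal T$.
2. There is a constant $C$ such that $\sup_k\Delta(k)\le C\bar c$ whenever Assumption 2 holds.
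3. There is a constant $C$ such that $\sup_k\Delta(k)\le C\bar c$ whenever $a^i_j(k)\equiv1/m$ and the standard conditions hold.

**Theorem 3.** [Sharpness] Let $p\ge2$ and $0<\varepsilon\le1/2$. There is a direction set with $\varepsilon/(6\sqrt p)\le\theta\le\varepsilon$, and an instance satisfying Assumptions 1–3 and the standard conditions, such that $\Delta(0)=0$ and

$$\sup_k\Delta(k)\ge\tfrac14\,(24\sqrt p\,\theta)^{-(p-1)}\,G\bar c .$$

The instance has scalar decisions, strongly convex quadratic costs and affine $g_i$.

For fixed $p$, the best constant in (3) therefore has order $\theta^{-(p-1)}$.

### D. Proof of Theorem 1 and Corollary 1

Call a convex function $\Phi:\mathbb R^p\to\mathbb R$ *adapted* to $\mathcal T$ if every $q$ admits a subgradient $n\in\partial\Phi(q)$ such that

$$t\in\mathcal T,\quad n^\top t>0\quad\Longrightarrow\quad q^\top t\ge1. \tag{5}$$

**Lemma 1.** There is a function $\Phi$ adapted to $\mathcal T$ with $\|q\|^2\le\Phi(q)\le\|q\|^2+K^2$. There is a function $\Phi_0$ adapted to $\mathcal T_0$ with $\Phi_0(0)=0$ and $\Phi_0(q)\ge\|q\|_\infty-\sqrt2\,p$.

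*Proof.* Put $r_0=0$ and $r_j=(3/\theta)^{j-1}$ for $j\ge1$. Define

$$\Phi(q)=\max_{W\in\mathcal W}\{\operatorname{dist}(q,W)^2+r_{\dim W}^2\}.$$

This function is convex and satisfies the stated bounds.

Let $W$ attain the maximum at $q$, let $j=\dim W$, and let $P$ be the orthogonal projection onto $W^\perp$. Then $n=2Pq$ is a subgradient. Comparing $W$ with $\{0\}$ gives $\|q-Pq\|\le r_j$.

If $n^\top t>0$, then $t\notin W$, and

$$\operatorname{dist}(q,W+\mathbb Rt)^2=\|Pq\|^2-(t^\top Pq)^2/\|Pt\|^2 .$$

Comparing $W$ with $W+\mathbb Rt$ gives $t^\top Pq\ge\|Pt\|(r_{j+1}^2-r_j^2)^{1/2}$. For $j=0$ this is (5). For $j\ge1$, the right-hand side is at least $r_j\sqrt{9-\theta^2}\ge2r_j$. Hence $q^\top t\ge2r_j-r_j\ge1$.

For $\mathcal T_0$, put $w_j=1+\sqrt2(p-j)$ and

$$\Phi_0(q)=\max_{n\in\{-1,0,1\}^p}\Big\{n^\top q-\sum_{j=1}^{\|n\|_1}w_j\Big\}.$$

Then $\Phi_0(0)=0$ and $\Phi_0(q)\ge\|q\|_\infty-w_1\ge\|q\|_\infty-\sqrt2\,p$. A maximizing $n$ is a subgradient, and (5) is vacuous if $n=0$. Otherwise let $j=\|n\|_1$. Deleting one nonzero entry, or adding one, shows that

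$$n_hq_h\ge w_j\ge1\ \text{ if }n_h\ne0,\qquad |q_l|\le w_j-\sqrt2\ \text{ if }n_l=0 .$$

If $t\in\mathcal T_0$ and $n^\top t>0$, there are two cases. Either all nonzero entries of $t$ agree in sign with $n$, or one agrees and the other lies outside the support of $n$. In both cases the displayed inequalities give $q^\top t\ge1$. ∎

**Lemma 2.** Let $\varphi$ be the dual function of a $\mathcal T$-directed agent. Let $\lambda,\mu\ge0$, $\gamma\in\partial\varphi(\lambda)$ and $\gamma'\in\partial\varphi(\mu)$. Suppose that $(\lambda-\mu)^\top t>0$ for every $t\in\mathcal T$ with $n^\top t>0$. Then $n^\top(\gamma-\gamma')\le0$.

*Proof.* Since $\mathcal T=-\mathcal T$, the hypothesis gives $n^\top H(\lambda-\mu)\ge0$ for all $H\in\mathcal C(\mathcal T)$. Since $\mathcal T$ is finite, the hypothesis survives small perturbations of $\lambda$ and $\mu$.

Suppose first that $\lambda,\mu\in\Omega$ are points of differentiability. Let $\varphi_\delta$ be a mollification of $\varphi$ at scale $\delta$. For small $\delta$, the matrix $-\nabla^2\varphi_\delta$ is a response matrix at every point of the segment $[\mu,\lambda]$. Integrating along the segment gives $n^\top(\nabla\varphi_\delta(\lambda)-\nabla\varphi_\delta(\mu))\le0$. The claim follows as $\delta\to0$.

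In general, apply [13, Theorem 25.6] to the restriction of $\varphi$ to $\mathbb R^p_+$. It gives $\gamma=\bar\gamma+\omega$, where $\omega\ge0$, $\omega^\top\lambda=0$, and $\bar\gamma$ lies in the closed convex hull of the limits of gradients at points of $\Omega$ tending to $\lambda$. Write $\gamma'=\bar\gamma'+\omega'$ in the same way. The first case gives $n^\top(\bar\gamma-\bar\gamma')\le0$.

If $n_h>0$, the hypothesis with $t=e_h$ gives $\lambda_h>\mu_h\ge0$, so $\omega_h=0$. Thus $n^\top\omega\le0$. Symmetrically, $n^\top\omega'\ge0$. ∎

*Proof of Theorem 1.* Let $\Phi$ be any adapted function, and let $s>G\bar c$. We show that

$$V(k)=\max_i\Phi\big((\lambda_i(k)-\mu_i(k))/s\big)$$

is non-increasing.

Fix $i,k$ and use the notation of (1). Let $q=\lambda^+-\mu^+$, and let $n$ satisfy (5) at $q/s$. For $t\in\mathcal T$ with $n^\top t>0$,

$$q^\top t\ge s,\qquad(\ell-\mu^+)^\top t\ge s-cG>0 .$$

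The second inequality and Lemma 2 give $n^\top(\gamma-\gamma')\le0$. The first, with $t=\pm e_h$, shows that $n_h>0$ forces $\lambda^+_h>0$, and that $n_h<0$ forces $\mu^+_h>0$. Hence $n^\top\nu\le0\le n^\top\nu'$.

By (1), it follows that $n^\top(\ell-y-q)\ge0$. The subgradient inequality and convexity now give

$$\Phi(q/s)\le\Phi\big((\ell-y)/s\big)\le\sum_ja^i_j(k)\,\Phi\big((\lambda_j(k)-\mu_j(k))/s\big)\le V(k).$$

Thus $V(k)\le V(0)$ for all $k$. Apply this to each function of Lemma 1, and let $s\downarrow G\bar c$. ∎

*Proof of Corollary 1.* We use the penalty interpretation of [14]. Algorithm 2 is the proximal gradient method with step-size $c$ for (4). The gradient of the penalty has Lipschitz constant less than $2/c$, because the diagonal weights are positive.

Let $\bar\mu$ be the mean of the $\mu_i$. The first term of (4) is at most

$$\sum_if_i(\tilde x_i)+\bar\mu^\top\sum_ig_i(\tilde x_i)+G\sum_i\|\mu_i-\bar\mu\|.$$

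By Slater's condition and connectivity, (4) tends to $-\infty$ at infinity, so it has a maximizer. Under these two conditions the proximal gradient iterates converge to a maximizer [15, Theorem 3.4]. Take $\mu_i(0)=\lambda_i(0)$ and apply (3). ∎

### E. Proof of Theorem 2

Finitely generated cones of semidefinite weights give bounded weighted least-squares solutions [16]. We need an auxiliary statement in the opposite direction. Its positive definite case is the classical decomposition of Motzkin and Wasow [17].

**Lemma 3.** Let $\mathcal C$ be a convex cone of positive semidefinite operators on a Euclidean space. Suppose that, for some $\kappa$,

$$\|H_1n\|\le\kappa\|(H_1+H_2)n\|\quad\text{for all }H_1,H_2\in\mathcal C\text{ and all }n. \tag{6}$$

Then $\mathcal C$ lies in a cone generated by finitely many operators $tt^\top$.

*Proof.* We use induction on the dimension, the case of dimension zero being trivial. Since (6) passes to limits, we may take $\mathcal C$ closed. Its elements of trace one form a compact set. It therefore suffices to find finitely many generators for a neighborhood in $\mathcal C$ of each such element $H_0$.

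Let $F=\ker H_0$, which is a proper subspace, and let $R=F^\perp$. Write $H\in\mathcal C$ in blocks over $R\oplus F$:

$$H=\begin{pmatrix}A&B\\B^\top&D\end{pmatrix}.$$

For $n\in F$ and $w\in R$, apply (6) to $H_1$, $H_2+sH_0$ and $n+w/s$. Letting $s\to\infty$ gives $\|H_1n\|\le\kappa\|(H_1+H_2)n+H_0w\|$. Choose $w$ to cancel the component in $R$. Then

$$\|H_1n\|\le\kappa\|(D_1+D_2)n\|,\qquad n\in F. \tag{7}$$

In particular, the blocks $D$ satisfy (6) on $F$. By induction, there is a finite set $S\subset F$ of unit vectors such that every block has the form $D=\sum_{t\in S}d_t\,tt^\top$, with $d_t\ge0$ and $\sum_t d_t=\operatorname{tr}D$.

Taking $H_2=0$ in (7) gives $\|Bn\|\le\kappa\|Dn\|$. Hence $B=MD$ for some $M$ with $\|M\|\le\kappa$. Fix a finite set $E\subset R$ whose convex hull contains the ball of radius $\kappa$ in $R$. Write $Mt=\sum_{w\in E}\alpha_{t,w}w$ as a convex combination. Then

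$$H=\sum_{t\in S,\,w\in E}d_t\alpha_{t,w}(w+t)(w+t)^\top+\begin{pmatrix}A'&0\\0&0\end{pmatrix},$$

where $\|A'-A\|\le\max_{w\in E}\|w\|^2\operatorname{tr}D$.

As $H\to H_0$, the block $A'$ tends to the positive definite block $A_0$ of $H_0$. For $H$ near $H_0$, it is therefore diagonally dominant with positive diagonal in an orthonormal eigenbasis $\{v_h\}$ of $A_0$. The vectors $v_h$, $v_h\pm v_l$ and $w+t$ provide the required generators. ∎

*Proof of Theorem 2.* Translates of $\mathcal T$-directed agents are $\mathcal T$-directed, because $\Omega+\zeta\subset\Omega$. Theorem 1, with $4G$ in place of $G$, gives 1 ⇒ 2. The implication 2 ⇒ 3 is trivial.

Assume statement 3. By Lemma 3, it suffices to prove (6) for the cone of finite sums of response matrices of members of $\mathcal A$. We will redistribute the endowments in a way that leaves the average price of Algorithm 1 unchanged, but moves that of Algorithm 2.

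Write $H_r=\sum_{j\in J_r}H(\varphi_j,\rho_j)$ for $r=1,2$, where $J_1,J_2$ are disjoint finite index sets and each $\varphi_j$ belongs to a member $(f_j,g_j,X_j)$ of $\mathcal A$. Let $H=H_1+H_2$, which we may assume nonzero. After a common scaling, $\sum_j\int\rho_j=1$. Put $\pi=\sum_{j\in J_1}\int\rho_j$ and $\sigma_j=1_{\{j\in J_1\}}-\pi$.

Choose $z\in\Omega$ such that every $\rho_j$ is supported in $z+\Omega$. Define

$$F_j(\lambda)=\int\varphi_j(\lambda-z+\xi)\rho_j(\xi)\,d\xi,\qquad\gamma_\infty=\sum_j\nabla F_j(z).$$

Then $-\nabla^2F_j(z)=H(\varphi_j,\rho_j)$ and $\|\gamma_\infty\|\le G$.

Define $F^c_j$ in the same way from the Moreau envelope

$$\varphi^c_j(y)=\max_{\mu\in\mathbb R^p}\{\varphi_j(\mu)-\|\mu-y\|^2/(2c)\}.$$

Recall that $0\le\varphi^c_j-\varphi_j\le cG^2/2$, and that $\nabla\varphi^c_j$ is $(1/c)$-Lipschitz and bounded by $G$.

*Step 1: a limiting recursion.* Fix $\tau>0$ and $u\in\mathbb R^p$ with $\|u\|\le G$. Let $y^u(0)=z$ and

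$$y^u(k+1)=y^u(k)+c\Big[\sum_j\nabla F^c_j\big(y^u(k)+c(\sigma_ju-\gamma_\infty)\big)-\gamma_\infty\Big]. \tag{8}$$

Move derivatives onto $\rho_j$. This shows that the derivatives of $F_j$ of orders one to three are bounded, and that those of $F^c_j-F_j$ are uniformly $O(c)$. Hence, for $c\le1$ and some $L$ independent of $c$,

$$\|y^u(k+1)-z\|\le(1+Lc)\|y^u(k)-z\|+Lc^2 .$$

It follows that $y^u(k)=z+O(c)$ uniformly for $k\le\tau/c$.

Let $d(k)=(y^u(k)-y^0(k))/c$. Subtracting the two recursions and expanding at $z$ gives

$$d(k+1)=d(k)-c\,[Hd(k)+(H_1-\pi H)u]+O(c^2).$$

Therefore

$$\lim_{c\to0}d(\lfloor\tau/c\rfloor)=-\int_0^\tau e^{-sH}\,ds\ (H_1-\pi H)u. \tag{9}$$

*Step 2: realization by finitely many agents.* Draw independent pairs $(j_i,\xi_i)$ with joint density $\rho_j(\xi)$. Let $\bar x_i$ minimize $f_{j_i}+\xi_i^\top g_{j_i}$ over $X_{j_i}$. Let $\pi_m$ be the fraction of indices $i\le m$ with $j_i\in J_1$. With $\mathbf 1$ the all-ones vector, put

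$$\gamma_m=\frac1m\Big(\mathbf 1+\sum_{i\le m}g_{j_i}(\bar x_i)\Big).$$

Almost surely, $g_{j_i}(\bar x_i)=\nabla\varphi_{j_i}(\xi_i)$ for all $i$, $\pi_m\to\pi$, and $\gamma_m\to\gamma_\infty$.

Let $\mathcal P^u_m$ be the program whose $i$-th agent is the translate of member $j_i$ with

$$\zeta_i=\xi_i-z,\qquad b_i=(1_{\{j_i\in J_1\}}-\pi_m)u-\gamma_m .$$

For large $m$ we have $\|b_i\|\le3G$. The coupling function equals $-\mathbf 1$ at $(\bar x_i)_i$. Moving each $\bar x_i$ slightly into the interior gives Slater's condition.

Use weights $1/m$, start all multipliers at $z$, and keep $c(k)=c$ until time $\tau/c$, with harmonic decay afterwards. The standard conditions then hold.

Without the sign constraint, the update of Algorithm 2 from the common average $y$ is

$$\mu_i^+=y+cb_i+c\nabla\varphi^c_{j_i}(y+cb_i+\zeta_i).$$

Let $y^u_m(k)$ be the averages generated by this update. For fixed $c$, the strong law of large numbers and the Lipschitz continuity of $\nabla\varphi^c_j$ show, by induction on $k$, that $y^u_m(k)\to y^u(k)$ almost surely. By Step 1, for small $c$ and then large $m$, all the iterates up to time $\tau/c$ lie in $z+O(c)\subset\Omega$. They are therefore the iterates of Algorithm 2.

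*Step 3: comparison.* Run Algorithm 1 on $\mathcal P^0_m$. By statement 3, its average $\ell(k)$ is within $Cc$ of $y^0_m(k)$. For small $c$, all coordinates of $\ell(k)$ thus exceed $4Gc$ up to time $\tau/c$, and the projection is inactive.

Neither the local minimizers nor $\sum_ib_i$ depend on $u$. Hence the same choices of minimizers produce the same averages $\ell(k)$ on $\mathcal P^u_m$ up to that time. Applying statement 3 to both programs gives $\|y^u_m(k)-y^0_m(k)\|\le2Cc$. Letting $m\to\infty$ yields $\|d(k)\|\le2C$.

Now use (9) and let $\tau\to\infty$. The range of $H_1$ lies in that of $H$, so $\|H^\dagger(H_1-\pi H)u\|\le2C$, where $H^\dagger$ is the pseudoinverse. Since $u$ was arbitrary, $\|H^\dagger H_1\|\le1+2C/G$. Finally, $H_1=H_1H^\dagger H$ gives (6) with $\kappa=1+2C/G$. ∎

### F. Proof of Theorem 3

For $j=2,\dots,p$, put

$$t_j=\frac{e_1+\varepsilon e_j}{\sqrt{1+\varepsilon^2}},\qquad s_j=\frac{e_1+e_j}{\sqrt2}.$$

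Let $\mathcal T$ consist of $e_1$, the triples $\{e_j,t_j,s_j\}$, and their negatives.

*Step 1: the angle.* We have $\theta\le\operatorname{dist}(t_2,\mathbb Re_1)\le\varepsilon$.

For the lower bound, take $W\in\mathcal W$ and $t\in\mathcal T\setminus W$. Choose from $\mathcal T$ a basis of $\mathbb R^p$ that contains $t$ and a basis of $W$. Let $v$ satisfy $v^\top t=1$ and be orthogonal to the other basis vectors. Then $\operatorname{dist}(t,W)\ge1/\|v\|$.

Up to signs, the basis contains a member of each triple. Its remaining vector is either $e_1$ or a second member of one triple. Membership of $e_j$, $t_j$ or $s_j$ implies, respectively,

$$|v_j|\le1,\qquad|v_1+\varepsilon v_j|\le\sqrt{1+\varepsilon^2},\qquad|v_1+v_j|\le\sqrt2 .$$

Any two of these inequalities for the same $j$ imply $|v_1|\le4$, as does membership of $e_1$. Any one of them then implies $|v_j|\le6/\varepsilon$. Thus $\theta\ge\varepsilon/(6\sqrt p)$.

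*Step 2: a sequence of projections.* Consider the orthogonal projections onto the hyperplanes $\{q_1=-1\}$, $t_j^\perp$ and $s_j^\perp$. Let $R_j=(4\varepsilon)^{-(j-1)}$. We claim that, from any point, finitely many such projections with normals in $\operatorname{span}(e_1,\dots,e_j)$ lead to $q_1\le-R_j$.

This is clear for $j=1$. For $j\ge2$, apply the claim for $j-1$, which leaves $q_j$ unchanged, and then project onto $t_j^\perp$. The new $j$-th coordinate is

$$\frac{q_j-\varepsilon q_1}{1+\varepsilon^2}\ge\frac{q_j+\varepsilon R_{j-1}}{1+\varepsilon^2}.$$

The right-hand side is an increasing contraction in $q_j$ with fixed point $R_{j-1}/\varepsilon$. Finitely many repetitions therefore give $q_j\ge R_{j-1}/(2\varepsilon)$. Projecting onto $\{q_1=-1\}$ and then onto $s_j^\perp$ produces the first coordinate $(-1-q_j)/2\le-R_j$, which proves the claim.

Fix such a sequence for $j=p$, starting from $q=0$. Its hyperplanes have the form $\{t^\top q=-\delta\}$ with $t\ge0$ and $\delta\in\{0,1\}$.

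*Step 3: a network that performs the projections.* Let $z\in\Omega$. All agents have $X=[-1,1]$ and start at $z$. For each projection in the sequence, create a pair of agents:

- the first has $f(x)=x^2/2-(z^\top t)x$ and $g(x)=(x+\delta)t$;
- the second has $f(x)=x^2/2$ and $g\equiv-\delta t$.

Add a *reservoir* of $N$ agents with $f(x)=x^2/2$ and $g\equiv0$. Each dual function is constant or depends only on one product $t^\top\lambda$. Hence Assumptions 1 and 3 hold with $G=2$. Taking all decisions equal to $-1/2$ verifies Slater's condition, since the normals are nonnegative and together involve every coordinate.

Use $c(k)=1$, with one phase for each projection. During a phase, the corresponding pair and the reservoir form a clique with uniform weights. Every other pair forms its own clique with weights $1/2$. Ignore the sign constraints for now.

In Algorithm 1, every clique average stays at $z$ and every decision is zero. The multipliers of the reservoir remain equal to $z$.

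In Algorithm 2, consider a clique of size $M$ with average $z+q$. Let $\operatorname{sat}$ denote truncation to $[-1,1]$. The two agents of its pair move to

$$z+q+\delta t-\operatorname{sat}\Big(\frac{t^\top q+\delta}2\Big)t\qquad\text{and}\qquad z+q-\delta t,$$

and any reservoir agents move to $z+q$. Therefore

$$q^+=q-\frac1M\operatorname{sat}\Big(\frac{t^\top q+\delta}2\Big)t .$$

This recursion converges monotonically along a segment to the projection of $q$ onto $\{t^\top q=-\delta\}$.

In particular, a pair has $\|q\|\le1$ before its phase. When it joins a reservoir located at $z+q$, the new clique average differs from $z+q$ by at most $2(\|q\|+1)/(N+2)$. Choose $N$ large, and then choose the phases long. Since projections are nonexpansive, the reservoir follows the finite sequence of Step 2 as accurately as desired. We can thus ensure that, at the end,

$$\Delta(k)\ge R_p/2=\tfrac14(4\varepsilon)^{-(p-1)}G\bar c .$$

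The displacements from $z$ do not depend on $z$. Choosing all coordinates of $z$ large therefore makes the sign constraints inactive over this finite horizon. Afterwards, use the complete graph with uniform weights and harmonically decaying step-sizes. All standard conditions hold, and $\varepsilon\le6\sqrt p\,\theta$ completes the proof. ∎

## III. EXAMPLES

*Vehicle charging.* Consider $p$ time slots, arbitrary linear costs, and

$$X_i=\{x\in[0,1]^p:\ \underline E_i\le\mathbf 1^\top x\le\overline E_i\}\ne\emptyset,\qquad g_i(x)=P_ix-b_i,$$

where $P_i>0$ is the charging power. Every edge of $X_i$ is parallel to some $e_h$ or $e_h-e_l$. By Proposition 1, all vehicles are $\mathcal T_0$-directed. From a common start, the prices of the two algorithms therefore differ by at most $\sqrt2\,pG\bar c$ in every slot. This holds for every fleet size, communication schedule and iteration.

*Two agents with curved constraint sets.* Let $p=2$, $u=(1,1)^\top/\sqrt2$ and $v=(1,-1)^\top/\sqrt2$. Let $X_1=X_2$ be the unit disc, $f_1=f_2=0$, and $g_{1,2}(x)=x+u\pm v$. The dual functions are $-\|\lambda\|+(u\pm v)^\top\lambda$. Their Hessians have rank one and a rotating range, so Assumption 3 fails.

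Use weights $1/2$ and a constant step-size $c<1$, and start at $u$. Algorithm 1 gives $x_i(k)=-u$ and $\lambda_{1,2}(k)=u\pm cv$ for all $k\ge1$.

In Algorithm 2, an average $Ru$ with $R\ge1$ gives $\mu^+_{1,2}=(1-c/\|w_\pm\|)w_\pm$, where $w_\pm=(R+c)u\pm cv$. The next average is $R^+u$, with

$$R^+=R+c\Big(1-\frac{R+c}{\sqrt{(R+c)^2+c^2}}\Big).$$

The increment is positive and continuous in $R$. Hence $R\to\infty$, and so $\Delta(k)\to\infty$.

This instance violates Slater's condition. Subtracting a small positive multiple of $u$ from each $g_i$ restores it, and changes both trajectories arbitrarily little on any finite horizon. The step-sizes may decay after that horizon. Thus, under the standard conditions alone, no bound on the gap in terms of $p$, $G$ and $\bar c$ is possible.

## IV. CONCLUDING REMARKS

When the agents' responses to prices are generated by finitely many directions, the errors caused by alternation do not accumulate, either over time or across the network. For the translated families of Theorem 2, this is also the only case in which they do not. That converse concerns families: an individual program may have a bounded gap without satisfying Assumption 3.

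The exponent $p-1$ is optimal, but we have not determined the best prefactor as a function of $p$. Our lower bound uses a switching network, and it remains open whether fixed symmetric networks admit a smaller exponent.
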